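\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[british]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{K}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Reductions of Quiver Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

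\begin{abstract}
Features which remain relevant across overlapping subsets of a dataset can be found among the low-lying eigenvectors of a large quiver Laplacian. The reduction theorem of Sumray, Harrington and Nanda replaces this operator by one on a single vertex, at the cost of unspecified constants and a large shift in the eigenvalue index. We remove the shift and determine both constants, up to absolute factors, for every connected quiver. We then construct better reductions. With $r$ copies of the feature space, the least possible distortion of the spectrum has order $1/\nu_{r+1}$, where $\nu_j$ is the $j$-th normalised Laplacian eigenvalue of the underlying graph. The smallest eigenvalues are recovered to within a factor $1+\epsilon$ by a polynomial of degree $O(\nu_2^{-1/2}\log(1/\epsilon))$ in the projections onto the selected subspaces. For approximating the corresponding quadratic form, the dependence of the degree on $\nu_2$ is optimal.
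\end{abstract}

\maketitle

\section{Introduction}

Large datasets are rarely homogeneous. Cells come in types and patients in cohorts, and a procedure which picks out the important features of one group may pick quite different ones for the next. Sumray, Harrington and Nanda \cite{SHN} turned the search for features on which all the groups agree into a spectral problem. A cover $\cU$ of the data gives a quiver $Q$, whose vertices are the nonempty overlaps of $\cU$. A feature selector places at each vertex $\sigma$ a subspace $S_\sigma$ of a common feature space $V$; we write $P_\sigma$ for the orthogonal projection onto it. These subspaces are assembled into a {\em combined representation} $\bN_\bullet$ of a larger quiver. Its sections, in the sense of \cite{Seigal}, are the features which are both locally and globally compatible with $\cU$. For noisy data one looks instead for {\em approximate sections}, which arise from the small eigenvalues $\lambda_1(\bN)\le\lambda_2(\bN)\le\cdots$ of its Laplacian.

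The total space of $\bN_\bullet$ contains a copy of $V$ for every edge of $Q$, so this eigenvalue problem is very large. The theory in \cite{SHN} therefore culminates in a {\em reduction theorem} \cite[Theorems IV and 7.1]{SHN}. For connected $Q$ and any vertex $o$, it provides a one-vertex representation $\bA'_\bullet$ on the space $S_o$ with Laplacian
\begin{equation}\label{eq:rooted}
L_{\bA'}=\sum_{\tau\in Q_0}P_o(\id-P_\tau)\big|_{S_o},
\end{equation}
together with positive constants $C_1,C_2$ such that
\begin{equation}\label{eq:old}
C_1\,\lambda_i(\bN)\le\lambda_i(\bA')\le C_2\,\lambda_{i+k}(\bN),\qquad k=\dim\Tot(\bN_\bullet)-\dim S_o.
\end{equation}
The constants are not made explicit, and may depend on the selector and its input.

\subsection*{This Paper}
The left side of \eqref{eq:old} says that small eigenvalues of $\bA'_\bullet$ certify approximate sections of $\bN_\bullet$. The right side does not provide a converse: the shift $k$ is so large that $\lambda_{i+k}(\bN)\ge2$ for every input (Remark \ref{rem:shift}). This leaves open the following question.
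\begin{quote}
{\em Does the reduction detect all the small eigenvalues of $\bN_\bullet$, and by how much can it distort them?}
\end{quote}
The shift comes from the interlacing inequalities for Kron reduction, an operation studied for graphs in \cite{DB} and for cellular sheaves in \cite{HG}. We avoid interlacing by using the fact that a vector of small energy is nearly constant. The passage from such a Poincar\'e inequality to eigenvalue bounds follows an idea from finite element analysis \cite{CG,Liu}. Our intermediate object is the graph Laplacian compressed to $\prod_\sigma S_\sigma$. Operators of this kind also govern distributed linear solvers, for which \cite{AMMH} bounds the convergence rate above by the algebraic connectivity.

It turns out that the distortion of \eqref{eq:rooted} can grow linearly with the number of vertices, even when $Q$ is an expander. This prompts a second question.
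\begin{quote}
{\em Which one-vertex reductions are the most accurate for a given size, or for a given algebraic complexity?}
\end{quote}
We measure size by the number of copies of $V$, and complexity by the degree as a polynomial in the $P_\sigma$. In both cases we prove upper and lower bounds which match up to absolute factors for each connected quiver.

\subsection*{Summary of Results}
Let $Q$ be connected, with $p$ vertices and $m\ge1$ edges, and let $d_\sigma$ be the number of edges incident to $\sigma$. Write $\Delta_o=\max_{\sigma\ne o}d_\sigma$. Let $\beta$ and $\beta'$ be the least eigenvalues of the ordinary and normalised graph Laplacians after the row and column of $o$ have been deleted. Our first result is the sharp form of \eqref{eq:old}.

\begin{theorem*}[I]
Set $\Lambda_o=m/\beta+(p-1)/\beta'$. For all subspaces $S_\sigma$ and all $i\le\dim S_o$,
\[
\frac{m}{3\Delta_o}\,\lambda_i(\bN)\le\lambda_i(\bA')\le21\Lambda_o\,\lambda_i(\bN).
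\]
For every $Q$ and $o$, the first constant cannot be raised above $14m/\Delta_o$, and the second cannot be lowered below $\Lambda_o/6$.
\end{theorem*}
\noindent This is Theorem \ref{thm:rooted} together with Proposition \ref{prop:sharp}. The same index appears throughout, and the constants do not depend on the selector or on any dimension.

Next, let $0=\nu_1<\nu_2\le\dots\le\nu_p\le2$ be the normalised Laplacian eigenvalues of the graph underlying $Q$. The {\em distortion} of a reduction is the ratio of the two constants in an inequality of the above type.

\begin{theorem*}[II]
For each $1\le r<p$ there is an explicit one-vertex Laplacian $H_r$ on $V^r$, affine in the projections $P_\sigma$, such that
\[
\tfrac18\,\lambda_i(\bN)\le\lambda_i(H_r)\le\frac{7}{\nu_{r+1}}\,\lambda_i(\bN)\qquad\text{for all }i\le r\dim V.
\]
Thus $H_r$ has distortion at most $56/\nu_{r+1}$. Every reduction of size $r$ which respects direct sums has distortion at least $1/(12\nu_{r+1})$.
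\end{theorem*}
\noindent See Theorems \ref{thm:size} and \ref{thm:sizelower} for the precise statements. The first of these operators is $H_1=\frac1{2m}\sum_\sigma d_\sigma(\id-P_\sigma)$, and its distortion is bounded on expanders.

At the bottom of the spectrum the distortion can be brought arbitrarily close to $1$. Let $K$ be the operator on $V$ for which $\ip{v,Kv}$ is the least energy per vertex of a vector in $\Tot(\bN_\bullet)$ whose components average to $v$.

\begin{theorem*}[III]
For $0<\epsilon\le1/3$ there is an explicit noncommutative polynomial $F$ in the $P_\sigma$, depending only on $Q$ and $\epsilon$ and of degree $O(\nu_2^{-1/2}\log(1/\epsilon))$, such that $K\preceq F\preceq(1+\epsilon)K$ and
\[
\lambda_i(\bN)\le\lambda_i(F)\le(1+3\epsilon)\,\lambda_i(\bN)\qquad\text{whenever }\lambda_i(\bN)\le\epsilon\nu_2/7.
\]
Conversely, a polynomial which satisfies $K\preceq F\preceq DK$ for all choices of subspaces has degree at least $(3D\nu_2)^{-1/2}$.
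\end{theorem*}
\noindent The two halves follow from Theorems \ref{thm:degree} and \ref{thm:degreelower}.

We also strengthen the comparison and stability theorems \cite[Theorems I and II]{SHN}. Theorem \ref{thm:transform} removes the index shift from the former below an explicit energy threshold. When all the selected subspaces have dimension $k$, Theorem \ref{thm:stability} improves the latter by a factor of order $p\sqrt k$, which is best possible.

\subsection*{Outline}
\S\ref{sec:setup} fixes notation, and \S\ref{sec:florets} compares $\bN_\bullet$ with a compressed graph Laplacian. Theorems I, II and III are proved in \S\ref{sec:rooted}, \S\ref{sec:size} and \S\ref{sec:degree} respectively. Appendix \ref{app:stability} treats transformations and stability, and Appendix \ref{app:classical} records the classical inequalities which we use.

\section{From Feature Selectors to Arrangements}\label{sec:setup}

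All Hilbert spaces are finite-dimensional over $\F\in\{\mathbb R,\mathbb C\}$. A representation $\bA_\bullet$ of a finite quiver assigns a Hilbert space $\bA_\sigma$ to each vertex and a linear map $\bA_e:\bA_\sigma\to\bA_\tau$ to each edge $e:\sigma\to\tau$. Its {\bf Laplacian} $L_\bA$ is the Hermitian operator on $\Tot(\bA_\bullet)=\prod_\sigma\bA_\sigma$ whose quadratic form is the energy
\[
\cE_\bA(x)=\sum_{e:\sigma\to\tau}\|\bA_ex_\sigma-x_\tau\|^2.
\]
Eigenvalues are listed in increasing order with multiplicity, and $A\preceq B$ means that $B-A$ is positive semidefinite. A sum of positive semidefinite operators $R_j$ is the Laplacian of the one-vertex representation with loops $\id+R_j^{1/2}$. We may therefore describe one-vertex representations by their Laplacians.

The quiver of a cover $\cU$ has a vertex for each nonempty subfamily of $\cU$ with nonempty intersection, and an edge $\sigma\to\tau$ whenever $\sigma\supsetneq\tau$. We will not need this special structure. Outside the appendices, $Q$ is any finite quiver without loops which is weakly connected and has $p$ vertices and $m\ge1$ edges. In particular $p\le m+1$.

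\begin{definition}
An {\bf arrangement} $S$ over $Q$ consists of a Hilbert space $V$ and a subspace $S_\sigma\subset V$ for each vertex $\sigma$. We write $\cX=\prod_\sigma S_\sigma$.
\end{definition}

A feature selector yields an arrangement in which $V$ is the span of the input features and $S_\sigma$ is the output on the overlap indexed by $\sigma$. Since no assumption is made about how the selector chooses its output, our optimality statements concern bounds which hold for all arrangements over a given $Q$.

The {\bf combined representation} $\bN_\bullet$ of \cite[\S3]{SHN} may be described as follows. It assigns $S_\sigma$ to $\sigma$ and $P_\tau|_{S_\sigma}$ to $e:\sigma\to\tau$. For every such $e$ it has an extra vertex carrying $V$, and two edges from $\sigma$ to this vertex carrying the maps $x\mapsto x$ and $x\mapsto P_\tau x$. The extra vertices and edges attached to $\sigma$ form its {\em floret}. Thus a vector of $\Tot(\bN_\bullet)$ is a pair $z=(x,y)\in\cX\times V^{Q_1}$, with $\|z\|^2=\sum_\sigma\|x_\sigma\|^2+\sum_e\|y_e\|^2$ and energy
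\begin{equation}\label{eq:energy}
\cE(z)=\sum_{e:\sigma\to\tau}\Big[\|P_\tau x_\sigma-x_\tau\|^2+\|x_\sigma-y_e\|^2+\|P_\tau x_\sigma-y_e\|^2\Big].
\end{equation}

For a scalar or vector valued function $x$ on $Q_0$, set
\[
\cD(x)=\sum_{e:\sigma\to\tau}\|x_\sigma-x_\tau\|^2\qquad\text{and}\qquad\|x\|_d^2=\sum_\sigma d_\sigma\|x_\sigma\|^2.
\]
Then $\cD(x)\le2\|x\|_d^2$. The numbers $\nu_j$ are the eigenvalues of $\cD$ with respect to $\|\cdot\|_d$ on scalar functions. Fix corresponding real orthonormal eigenfunctions $\phi_1,\dots,\phi_p$, with $\phi_1=(2m)^{-1/2}$. For $x\in V^{Q_0}$, the coefficients $\hat x_j=\sum_\sigma d_\sigma\phi_j(\sigma)x_\sigma\in V$ satisfy
\begin{equation}\label{eq:parseval}
\|x\|_d^2=\sum_j\|\hat x_j\|^2\qquad\text{and}\qquad\cD(x)=\sum_j\nu_j\|\hat x_j\|^2.
\end{equation}
Finally, for $v\in V$ the expressions $x-v$ and $z-v$ mean that $v$ is subtracted from every component.

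\section{Eliminating the Florets}\label{sec:florets}

Here we show that the florets affect the low spectrum only by weighting each vertex with its degree. The following lemma takes the place of interlacing; it is a version of the argument used in \cite{CG,Liu}.

\begin{lemma}\label{lem:compare}
Let $E$ and $E'$ be positive semidefinite forms on two Hilbert spaces, with eigenvalues $\lambda_i$ and $\lambda_i'$. Suppose that a linear map $T$ between these spaces and constants $a,b,c\ge0$ satisfy
\[
E'(Tz)\le aE(z)\qquad\text{and}\qquad\|z\|^2\le b\|Tz\|^2+cE(z)
\]
for all $z$. Then $\lambda_i'\le(ab+c\lambda_i')\lambda_i$ whenever both eigenvalues are defined.
\end{lemma}
\begin{proof}
The span of the first $i$ eigenvectors of $E$ contains a unit vector $z$ for which $Tz$ is orthogonal to the first $i-1$ eigenvectors of $E'$. Then $E(z)\le\lambda_i$ and $\lambda_i'\|Tz\|^2\le E'(Tz)\le a\lambda_i$. Now multiply the second hypothesis by $\lambda_i'$.
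\end{proof}

For $x\in\cX$ and an edge $e:\sigma\to\tau$, put $g_e=x_\sigma-x_\tau$ and $c_e=\frac12(x_\sigma+P_\tau x_\sigma)$. Since $P_\tau x_\tau=x_\tau$, the parallelogram law turns \eqref{eq:energy} into
\begin{equation}\label{eq:square}
\cE(x,y)=\sum_{e:\sigma\to\tau}\Big[\|P_\tau g_e\|^2+\tfrac12\|(\id-P_\tau)g_e\|^2+2\|y_e-c_e\|^2\Big].
\end{equation}
The {\em midpoint extension} of $x$ is the vector $\tilde x=(x,y)$ with $y_e=\frac12(x_\sigma+x_\tau)$.

\begin{lemma}\label{lem:edge}
For all $z=(x,y)$ and $v\in V$,
\begin{enumerate}
\item $\cD(x)\le2\cE(z)$;
\item $\|z-v\|^2\le2\|x-v\|_d^2+\frac32\cE(z)$;
\item $\cE(\tilde x)\le\frac32\cD(x)$ and $\|\tilde x\|^2\ge\frac12\|x\|_d^2-\frac14\cD(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion is immediate from \eqref{eq:square}. Write $\mu_e=\frac12(x_\sigma+x_\tau)$, so that $c_e-\mu_e=\frac12P_\tau g_e$. By the Cauchy--Schwarz inequality,
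\[
\|y_e-\mu_e\|^2\le\big(\tfrac12+\tfrac14\big)\big(2\|y_e-c_e\|^2+\|P_\tau g_e\|^2\big),
\]
and hence $\sum_e\|y_e-\mu_e\|^2\le\frac34\cE(z)$. Moreover,
\[
\|y_e-v\|^2\le2\|\mu_e-v\|^2+2\|y_e-\mu_e\|^2\le\|x_\sigma-v\|^2+\|x_\tau-v\|^2+2\|y_e-\mu_e\|^2.
\]
Summing over edges and adding $\sum_\sigma\|x_\sigma-v\|^2\le\|x-v\|_d^2$ gives (2). For (3), the $e$-th term of \eqref{eq:square} at $y_e=\mu_e$ is $\frac32\|P_\tau g_e\|^2+\frac12\|(\id-P_\tau)g_e\|^2$, while $\|\mu_e\|^2=\frac12\|x_\sigma\|^2+\frac12\|x_\tau\|^2-\frac14\|g_e\|^2$.
\end{proof}

Let $\kappa_1\le\kappa_2\le\cdots$ be the eigenvalues of $\cD$ on $\cX$ with respect to $\|\cdot\|_d$. They lie in $[0,2]$, and we set $\kappa_i=2$ for $i>\dim\cX$.

\begin{proposition}\label{prop:florets}
For all $i\le m\dim V$ we have $\frac17\kappa_i\le\lambda_i(\bN)\le4\kappa_i$.
\end{proposition}
\begin{proof}
On the subspace $x=0$ we have $\cE(z)=2\|z\|^2$. This subspace has dimension $m\dim V$ and codimension $\dim\cX$, so Theorem \ref{thm:cf} gives
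\begin{equation}\label{eq:two}
\lambda_i(\bN)\le2\ \text{ for }i\le m\dim V,\qquad\lambda_i(\bN)\ge2\ \text{ for }i>\dim\cX.
\end{equation}
This settles the lower bound for $i>\dim\cX$. For smaller $i$, apply Lemma \ref{lem:compare} to $T(x,y)=x$. Lemma \ref{lem:edge} allows $a=b=2$ and $c=\frac32$, whence $\kappa_i\le(4+\frac32\kappa_i)\lambda_i(\bN)\le7\lambda_i(\bN)$.

The upper bound follows from \eqref{eq:two} if $\kappa_i\ge\frac12$. Otherwise, let $x$ range over the span of the first $i$ eigenvectors of $\cD$ on $\cX$. Lemma \ref{lem:edge}(3) gives $\cE(\tilde x)\le\frac32\kappa_i\|x\|_d^2$ and $\|\tilde x\|^2\ge\frac38\|x\|_d^2$. Thus $\lambda_i(\bN)\le4\kappa_i$ by Theorem \ref{thm:cf}.
\end{proof}

\begin{remark}\label{rem:shift}
The shift in \eqref{eq:old} is $k=\dim\cX+m\dim V-\dim S_o\ge\dim\cX$. So \eqref{eq:two} forces $\lambda_{i+k}(\bN)\ge2$, however small $\lambda_i(\bN)$ may be.
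\end{remark}

\section{Reduction to a Chosen Vertex}\label{sec:rooted}

Fix a vertex $o$, and let $\bA'_\bullet$ have the Laplacian \eqref{eq:rooted}. Its quadratic form is $\sum_\tau\operatorname{dist}(v,S_\tau)^2$ for $v\in S_o$, so its eigenvalues are at most $p-1$. The quantities in Theorem I are
\[
\beta=\min_f\frac{\cD(f)}{\sum_\sigma f_\sigma^2},\qquad\beta'=\min_f\frac{\cD(f)}{\|f\|_d^2},\qquad\Lambda_o=\frac m\beta+\frac{p-1}{\beta'},
\]
where $f$ ranges over nonzero real functions with $f_o=0$. The resulting inequalities extend coordinatewise to $V$-valued functions vanishing at $o$. If every vertex is within distance $R$ of $o$, then $f_\sigma^2\le R\,\cD(f)$, and so $\Lambda_o\le3pmR$.

\subsection{Removing the Shift}

\begin{theorem}\label{thm:rooted}
For every arrangement and every $i\le\dim S_o$,
\[
\frac{m}{3\Delta_o}\,\lambda_i(\bN)\le\lambda_i(\bA')\le21\Lambda_o\,\lambda_i(\bN).
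\]
\end{theorem}
\begin{proof}
Given $v\in S_o$, define $z=(x,y)$ by $x_\sigma=P_\sigma v$ and $y_e=v$. Set $u_\sigma=v-P_\sigma v$. The $e$-th term of \eqref{eq:energy} is
\[
\|P_\tau u_\sigma\|^2+\|u_\sigma\|^2+\|u_\tau+P_\tau u_\sigma\|^2\le3\|u_\sigma\|^2+\|u_\tau\|^2,
\]
because $u_\tau\perp S_\tau$. As $u_o=0$, it follows that $\cE(z)\le3\Delta_o\ip{v,L_{\bA'}v}$. The map $v\mapsto z$ is linear and $\|z\|^2\ge m\|v\|^2$, so Theorem \ref{thm:cf} gives the first inequality.

For the second, consider the map $\cX\to S_o$ sending $x$ to $x_o$. Since $x_\tau\in S_\tau$,
\[
\ip{x_o,L_{\bA'}x_o}\le\sum_\tau\|x_\tau-x_o\|^2\le\cD(x)/\beta.
\]
Using $(a+b)^2\le\frac32a^2+3b^2$, we also have
\[
\|x\|_d^2\le\big(\sqrt{2m}\,\|x_o\|+\|x-x_o\|_d\big)^2\le3m\|x_o\|^2+3\cD(x)/\beta'.
\]
Lemma \ref{lem:compare} now yields
\[
\lambda_i(\bA')\le\Big(\frac{3m}\beta+\frac{3\lambda_i(\bA')}{\beta'}\Big)\kappa_i\le3\Lambda_o\kappa_i,
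\]
and Proposition \ref{prop:florets} completes the argument.
\end{proof}

\subsection{Optimality of the Constants}

Arrangements of lines in a plane already show that neither constant can be improved by more than an absolute factor.

\begin{proposition}\label{prop:sharp}
Suppose that $C_1\lambda_1(\bN)\le\lambda_1(\bA')\le C_2\lambda_1(\bN)$ holds for all arrangements of lines in $\F^2$. Then $C_1\le14m/\Delta_o$ and $C_2\ge\max\{m/(2\beta),\Lambda_o/6\}$.
\end{proposition}
\begin{proof}
Let $f\ne0$ be a real function with $f_o=0$, and let $S_\sigma$ be spanned by $\ell_\sigma=(\cos\epsilon f_\sigma,\sin\epsilon f_\sigma)$. Writing $x_\sigma=a_\sigma\ell_\sigma$, we have $\|x\|_d=\|a\|_d$ and
\[
\cD(x)=\cD(a)+\epsilon^2\sum_{e:\sigma\to\tau}(f_\sigma-f_\tau)^2\operatorname{Re}(a_\sigma\overline{a_\tau})+O(\epsilon^4)\|a\|_d^2.
\]
At $\epsilon=0$ the least eigenvalue is simple, with eigenvector $\phi_1$. First-order perturbation therefore gives $\kappa_1=\epsilon^2\cD(f)/(2m)+O(\epsilon^4)$. On the other hand, $\lambda_1(\bA')=\sum_\sigma\sin^2(\epsilon f_\sigma)$. Hence
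\[
\lim_{\epsilon\to0}\frac{\lambda_1(\bA')}{\kappa_1}=\frac{2m\sum_\sigma f_\sigma^2}{\cD(f)}.
\]
This limit is $2m/\Delta_o$ when $f$ is the indicator of a vertex $\sigma\ne o$ of degree $\Delta_o$, and it is $2m/\beta$ when $f$ attains $\beta$. By Proposition \ref{prop:florets}, $C_1\le14m/\Delta_o$ and $C_2\ge m/(2\beta)$.

Next let $S_o$ be the first coordinate axis, and let every other $S_\sigma$ be the second. Then $\lambda_1(\bA')=p-1$, and testing on vectors with $x_o=0$ shows that $\kappa_1\le\beta'$. Thus $C_2\ge(p-1)/(4\beta')$, and so $\Lambda_o\le2C_2+4C_2$.
\end{proof}

\begin{example}\label{eg:expander}
Suppose that the nerve of $\cU$ is a connected $3$-regular graph, so that $Q$ is its subdivision. The indicator of $Q_0\setminus\{o\}$ shows that $\beta\le3/(p-1)$. Hence $C_2/C_1\ge\Delta_o/(28\beta)\ge(p-1)/28$ for every choice of $o$. If the nerves form an expander family, however, then $\nu_2$ stays bounded away from zero, and the reductions of the next section have bounded distortion.
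\end{example}

\section{Reductions of Optimal Size}\label{sec:size}

The operator \eqref{eq:rooted} cannot see a feature which is selected everywhere except at $o$. We remove this weakness by working on copies of $V$ in place of $S_o$.

\subsection{The Construction}

\begin{definition}
For $1\le r<p$ and $j\le r$, set $\omega_j=(1-\nu_j/\nu_{r+1})^{1/2}$. The {\bf $r$-th reduced Laplacian} $H_r$ is the operator on $V^r$ with blocks
\[
(H_r)_{jk}=\delta_{jk}\,\id-\omega_j\omega_k\sum_{\sigma\in Q_0}d_\sigma\,\phi_j(\sigma)\phi_k(\sigma)\,P_\sigma.
\]
\end{definition}

\begin{theorem}\label{thm:size}
The operator $H_r$ is positive semidefinite, and for every $i\le r\dim V$,
\[
\tfrac18\,\lambda_i(\bN)\le\lambda_i(H_r)\le\frac7{\nu_{r+1}}\,\lambda_i(\bN).
\]
Every eigenvalue $\lambda_i(\bN)$ with $i>r\dim V$ is at least $\nu_{r+1}/7$.
\end{theorem}
\begin{proof}
Equip $\cX$ with $\|\cdot\|_d$, and define $T:\cX\to V^r$ by $Tx=(\omega_j\hat x_j)_{j\le r}$. Its adjoint is given by $(T^*v)_\sigma=P_\sigma\sum_k\omega_k\phi_k(\sigma)v_k$, so $H_r=\id-TT^*$. By \eqref{eq:parseval},
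\[
\|x\|_d^2-\|Tx\|^2=\sum_{j=1}^p\min\{\nu_j/\nu_{r+1},1\}\,\|\hat x_j\|^2.
\]
In particular $T$ is a contraction, so $H_r\succeq0$. Comparing coefficients with \eqref{eq:parseval} gives
\begin{equation}\label{eq:sandwich}
\nu_{r+1}\ip{x,(\id-T^*T)x}_d\le\cD(x)\le2\ip{x,(\id-T^*T)x}_d.
\end{equation}
The operators $T^*T$ and $TT^*$ have the same nonzero eigenvalues. Therefore $\lambda_i(H_r)=\lambda_i(\id-T^*T)$ if $i\le\dim\cX$, while $\lambda_i(H_r)=1$ and $\kappa_i=2$ otherwise. In both cases
\[
\nu_{r+1}\lambda_i(H_r)\le\kappa_i\le2\lambda_i(H_r).
\]
Since $r\le m$, Proposition \ref{prop:florets} gives the stated inequalities.

For the last assertion, the vectors $z=(x,y)$ with $Tx=0$ form a subspace of codimension at most $r\dim V$. On this subspace, \eqref{eq:sandwich} and Lemma \ref{lem:edge} give $\|z\|^2\le(4/\nu_{r+1}+\frac32)\cE(z)\le7\cE(z)/\nu_{r+1}$.
\end{proof}

\subsection{A Matching Lower Bound}

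The direct sum of arrangements $S$ in $V$ and $S'$ in $V'$ is the arrangement $(S_\sigma\oplus S'_\sigma)$ in $V\oplus V'$. It describes two unrelated families of features which are analysed together.

\begin{definition}
An {\bf additive reduction of size $r$} is a rule which assigns a positive semidefinite operator $R(S)$ to every arrangement $S$ over $Q$, such that
\begin{enumerate}
\item for some fixed vertex $o$, the dimension of the domain of $R(S)$ always lies between $\dim S_o$ and $r\dim V$; and
\item the spectrum of $R(S\oplus S')$ is the union, with multiplicity, of the spectra of $R(S)$ and $R(S')$.
\end{enumerate}
It has {\bf distortion} at most $D$ if there is some $C>0$ such that $C\lambda_i(\bN)\le\lambda_i(R(S))\le CD\lambda_i(\bN)$ for every $S$ and every eigenvalue $\lambda_i(R(S))$.
\end{definition}
\noindent This class contains \eqref{eq:rooted} and $H_r$. The rule is not required to be linear, continuous or computable.

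\begin{theorem}\label{thm:sizelower}
For $1\le r<p$, every additive reduction of size $r$ has distortion at least $1/(12\nu_{r+1})$.
\end{theorem}
\begin{proof}
Consider two arrangements in $\F$. The first, $S'$, has $S'_\sigma=\F$ for all $\sigma$. The second, $S''$, has $S''_o=\F$ and $S''_\sigma=0$ otherwise. For $S''$, the $e$-th term of \eqref{eq:energy} is $|x_o-y_e|^2+|y_e|^2$ if $e$ leaves $o$, it is $|x_o|^2+2|y_e|^2$ if $e$ enters $o$, and it is $2|y_e|^2$ otherwise. The first two expressions are at least $\frac13(|x_o|^2+|y_e|^2)$, so $\lambda_1(\bN)\ge\frac13$ for $S''$. Consequently $R(S'')$ has at least one eigenvalue, and all of its eigenvalues are at least $C/3$.

Now let $S$ be the direct sum of $S'$ and $r+1$ copies of $S''$. Since $R(S')$ has at most $r$ eigenvalues, $\lambda_{r+1}(R(S))$ exists and is at least $C/3$. But the summand $S'$ shows that $\kappa_{r+1}\le\nu_{r+1}$ for $S$. By Proposition \ref{prop:florets}, we obtain $C/3\le4CD\nu_{r+1}$.
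\end{proof}

\section{Reductions of Optimal Degree}\label{sec:degree}

Throughout this section we write $\nu=\nu_2$. We will see that eigenvalues well below $\nu$ can be recovered almost exactly on a single copy of $V$, provided that products of the projections are allowed.

\subsection{Kron Reduction onto the Mean}

The quiver of $\bN_\bullet$ has $w=p+m\le3m$ vertices. The {\em mean} of $z=(x,y)$ is $\bar z=\frac1w\big(\sum_\sigma x_\sigma+\sum_ey_e\big)\in V$.

\begin{lemma}\label{lem:poincare}
For all $z=(x,y)$,
\[
\|z\|^2\le w\|\bar z\|^2+\frac7\nu\,\cE(z)\qquad\text{and}\qquad\|x-\bar z\|_d^2\le\frac{16}\nu\,\cE(z).
\]
\end{lemma}
\begin{proof}
Let $a=\frac1{2m}\sum_\sigma d_\sigma x_\sigma$. By \eqref{eq:parseval} and Lemma \ref{lem:edge}(1), $\|x-a\|_d^2\le2\cE(z)/\nu$. As $\nu\le2$, Lemma \ref{lem:edge}(2) then gives
\[
\|z-\bar z\|^2+w\|\bar z-a\|^2=\|z-a\|^2\le7\cE(z)/\nu.
\]
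The two claims follow from $\|z\|^2=w\|\bar z\|^2+\|z-\bar z\|^2$ and $\|x-\bar z\|_d^2=\|x-a\|_d^2+2m\|a-\bar z\|^2$.
\end{proof}

We now minimise energy subject to a prescribed mean, as is done in the compression of elliptic operators \cite{HZ}. For $x\in\cX$ put $Jx=\sum_\sigma x_\sigma+\sum_ec_e$. By \eqref{eq:square}, among the vectors with first component $x$ and mean $v$, the one of least energy has
\[
y_e=c_e+\tfrac1m(wv-Jx).
\]
Call this vector $z(x,v)$. It is linear in $(x,v)$, and
\begin{align}
\cE(z(x,v))&=\sum_{e:\sigma\to\tau}\tfrac12\ip{g_e,(\id+P_\tau)g_e}+\tfrac2m\|wv-Jx\|^2\label{eq:quadratic}\\
&=\ip{x,Gx}_d-2\operatorname{Re}\ip{x,Bv}_d+\tfrac{2w^2}m\|v\|^2.\notag
\end{align}
The second line defines a Hermitian operator $G$ on $(\cX,\|\cdot\|_d)$ and a linear map $B:V\to\cX$. The sum in \eqref{eq:quadratic} is at most $\cD(x)\le2\|x\|_d^2$. Since $\|c_e\|\le\|x_\sigma\|$, we have $\|Jx\|^2\le2w\|x\|_d^2$. Combining these bounds with Lemma \ref{lem:poincare} for $z(x,0)$, we find
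\begin{equation}\label{eq:G}
\tfrac\nu{16}\,\id\preceq G\preceq14\,\id.
\end{equation}
In particular, \eqref{eq:quadratic} has the unique minimiser $x^\star=G^{-1}Bv$, which is linear in $v$.

\begin{definition}
The {\bf mean reduction} of $\bN_\bullet$ is the Hermitian operator $K$ on $V$ given by
\[
\ip{v,Kv}=\tfrac1w\min\{\cE(z)\mid\bar z=v\}=\tfrac1w\cE(z(x^\star,v)).
\]
\end{definition}

\begin{proposition}\label{prop:mean}
For all $i\le\dim V$, we have $\big(1-\frac7\nu\lambda_i(\bN)\big)\lambda_i(K)\le\lambda_i(\bN)\le\lambda_i(K)$.
\end{proposition}
\begin{proof}
For the right side, apply Theorem \ref{thm:cf} to the vectors $z(x^\star,v)$, whose squared norm is at least $w\|v\|^2$. For the left side, apply Lemma \ref{lem:compare} to $Tz=\bar z$, with $a=1/w$, $b=w$ and $c=7/\nu$.
\end{proof}

\subsection{Polynomial Approximation}

The operator $K$ involves an inverse. We replace it using Chebyshev polynomials of the fourth kind, which play a similar role as multigrid smoothers \cite{Lottes}. For $t\ge1$, let $h_t$ be the polynomial of degree $t$ determined by
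\[
h_t(14\sin^2\theta)=\frac{\sin(2t+1)\theta}{(2t+1)\sin\theta}.
\]
Then $h_t(0)=1$, and $\lambda h_t(\lambda)^2\le14/(2t+1)^2\le7/(2t^2)$ on $[0,14]$.

\begin{theorem}\label{thm:degree}
Let $t,k\ge1$ be integers and set $\rho=56/(t^2\nu)$. There is a noncommutative polynomial $F$ in the $P_\sigma$, of degree at most $6tk+4$ and depending only on $Q,t$ and $k$, such that every arrangement satisfies
\[
K\preceq F\preceq(1+\rho^k)K.
\]
Consequently, whenever $\lambda_i(\bN)<\nu/7$ we have $i\le\dim V$ and
\[
\lambda_i(\bN)\le\lambda_i(F)\le\frac{1+\rho^k}{1-7\lambda_i(\bN)/\nu}\,\lambda_i(\bN).
\]
\end{theorem}
\begin{proof}
Write $h_t(\lambda)^k=1-\lambda q(\lambda)$, where $q$ has degree $tk-1$. Given $v\in V$, set
\[
x^0=(P_\sigma v)_\sigma,\qquad x^1=x^0-q(G)(Gx^0-Bv),\qquad\ip{v,Fv}=\tfrac1w\cE(z(x^1,v)).
\]
The coefficients of \eqref{eq:quadratic}, viewed as a form in $v$ and the $x_\sigma$, are polynomials of degree at most $2$ in the projections, and these polynomials depend only on $Q$. The blocks of $G$ and $B$ in row $\sigma$ are obtained from them by multiplying with $\pm d_\sigma^{-1}P_\sigma$, so they have degree at most $3$. Thus each $x^1_\sigma$ is a polynomial of degree at most $3tk+1$ applied to $v$, and $F$ has degree at most $2(3tk+1)+2$.

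Since $Bv=Gx^\star$, we have $x^1-x^\star=h_t(G)^k(x^0-x^\star)$. Completing the square in \eqref{eq:quadratic} gives
\[
w\ip{v,(F-K)v}=\ip{x^0-x^\star,\,Gh_t(G)^{2k}(x^0-x^\star)}_d\ge0.
\]
On $[\nu/16,14]$ we have $\lambda h_t(\lambda)^2\le\rho\nu/16$, and hence $h_t(\lambda)^2\le\rho$. So \eqref{eq:G} implies $\|Gh_t(G)^{2k}\|\le\rho^k\nu/16$. Next, $x^0_\sigma-x^\star_\sigma=P_\sigma(v-x^\star_\sigma)$, and Lemma \ref{lem:poincare} for $z(x^\star,v)$ yields
\[
\|x^0-x^\star\|_d^2\le\|x^\star-v\|_d^2\le\frac{16}\nu\,w\ip{v,Kv}.
\]
Therefore $F-K\preceq\rho^kK$. The final assertion follows from the last part of Theorem \ref{thm:size} with $r=1$ and from Proposition \ref{prop:mean}.
\end{proof}

Taking $t=\lceil11\nu^{-1/2}\rceil$ gives $\rho<\frac12$, and then $k=\lceil\log_2(1/\epsilon)\rceil$ gives $\rho^k\le\epsilon$. Since $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$ for $\epsilon\le\frac13$, this proves the first half of Theorem III.

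\subsection{A Matching Lower Bound}

With $k=1$, Theorem \ref{thm:degree} approximates $K$ within a factor $1+O(1/(t^2\nu))$ in degree $O(t)$. The next result shows that this factor has the right order for every quiver and every $t$. The scale $\nu^{-1/2}$ is familiar from decentralised optimisation \cite{Scaman}, where information may only travel along edges. Here a monomial may combine arbitrary vertices, so a locality argument is not available. Instead we restrict to a one-parameter family and bound a derivative, in the spirit of Nisan and Szegedy \cite{NS}. Our family consists of planes rotating about slightly different axes.

\begin{theorem}\label{thm:degreelower}
Let $F$ be a noncommutative polynomial of degree at most $t$ in the $P_\sigma$. If $F$ is Hermitian with $K\preceq F\preceq DK$ for every arrangement of planes in $\F^3$, then $3Dt^2\nu\ge1$.
\end{theorem}
\begin{proof}
Add a constant to $\phi_2$ to obtain a real function $f$ with $\sum_\sigma(1+d_\sigma/2)f_\sigma=0$. Then $\cD(f)=\nu$ and $\|f\|_d\ge1$. Let $b_0,b_1,b_2$ be the standard basis of $\F^3$, fix $\epsilon>0$, and set
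\[
u_\sigma=b_0+\epsilon f_\sigma b_1,\qquad u'_\sigma=\frac{b_1-\epsilon f_\sigma b_0}{\sqrt{1+\epsilon^2f_\sigma^2}},\qquad a_\sigma=\ip{b_0,u'_\sigma}.
\]
The average of $\cD(\xi a)$ over all choices of signs $\xi\in\{\pm1\}^{Q_0}$ is $\|a\|_d^2$, so we may fix $\xi$ with $\cD(\xi a)\ge\|a\|_d^2$. For real $s$, let $S_\sigma(s)$ be the plane with unit normal
\[
(\cos s)\,b_2+\xi_\sigma(\sin s)\,u'_\sigma.
\]
The entries of its projection are trigonometric polynomials of degree at most $2$ in $s$. Evaluating $F$ on this arrangement, we obtain a real trigonometric polynomial $\psi(s)=w\ip{b_0,Fb_0}$ of degree at most $2t$.

We first bound $\psi$ from above. Every plane $S_\sigma(s)$ contains $u_\sigma$. The midpoint extension $\tilde u$ has mean $b_0$ by the choice of $f$, and its energy is at most $\frac32\epsilon^2\nu$ by Lemma \ref{lem:edge}(3). Hence $0\le\psi\le\frac32D\epsilon^2\nu$ everywhere. Applying Theorem \ref{thm:bernstein} twice to $\psi-\frac34D\epsilon^2\nu$ gives
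\begin{equation}\label{eq:bern}
\psi''(0)\le3Dt^2\epsilon^2\nu.
\end{equation}

At $s=0$ all the planes contain $b_0$, so $\ip{b_0,Kb_0}=0$ and $\psi(0)=0$. As $\psi\ge0$, we also have $\psi'(0)=0$. Let $z(s)=(x(s),y(s))$ be the vector of least energy with mean $b_0$ for the arrangement $S(s)$. Its energy is at most $\psi(s)$, so Lemma \ref{lem:poincare} shows that $x_\sigma(s)\to b_0$ as $s\to0$. The constraint $x_\sigma(s)\in S_\sigma(s)$ now gives
\[
\ip{x_\sigma(s),b_2}=-\xi_\sigma(\tan s)\ip{x_\sigma(s),u'_\sigma}=-s\,\xi_\sigma a_\sigma+o(s).
\]
Retaining only this coordinate in Lemma \ref{lem:edge}(1), we get
\[
\psi(s)\ge\tfrac12\cD(x(s))\ge\tfrac12s^2\cD(\xi a)+o(s^2).
\]
Thus $\psi''(0)\ge\|a\|_d^2$, and \eqref{eq:bern} yields $\|a\|_d^2/\epsilon^2\le3Dt^2\nu$. As $\epsilon\to0$, the left side tends to $\|f\|_d^2\ge1$.
\end{proof}

This lower bound concerns approximation of the quadratic form $K$, which measures the compatibility of each individual feature. We do not claim it for polynomials which are only required to reproduce the small eigenvalues.

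\subsection{Remarks on Computation}

The operator $H_1$ requires only the degrees of $Q$, and $H_r$ requires only the first $r+1$ eigenpairs of a $p\times p$ matrix. Both act on larger spaces than \eqref{eq:rooted}, but they equal the identity on features orthogonal to $\sum_\sigma S_\sigma$, which may therefore be discarded. The polynomial $F$ need not be expanded into monomials: computing $x^1$ takes $tk$ applications of $G$, each of which uses $O(m)$ projections. The proof also produces approximate sections. If $v$ is an $i$-th eigenvector of $F$, then the normalisation of $z(x^1,v)$ has energy at most $\lambda_i(F)$.

\appendix

\section{Transformations and Spectral Stability}\label{app:stability}

Let $\bA_\bullet$ and $\widehat\bA_\bullet$ be representations of any finite quiver, and let $n=\dim\Tot(\bA_\bullet)$. Consider linear maps $\Phi_\sigma:\bA_\sigma\to\widehat\bA_\sigma$, not all zero, viewed as a block diagonal map $\Phi$ with pseudoinverse $\Phi^+$. For $e:\sigma\to\tau$ put $D_e=\widehat\bA_e\Phi_\sigma-\Phi_\tau\bA_e$, and define $\delta\ge0$ by
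\[
\delta^2=\max_\sigma\Big\|\sum_{e\text{ leaving }\sigma}D_e^*D_e\Big\|.
\]
Let $q=\dim\ker\Phi$, and let $\eta_1\le\dots\le\eta_q$ be the eigenvalues of $\cE_\bA$ restricted to $\ker\Phi$.

\begin{theorem}\label{thm:transform}
Let $0\le j\le q$ and $1\le k\le n-j$, and write $\lambda=\lambda_{k+j}(\bA)$. If $j=q$, set $\theta=1$. If $j<q$, assume that $\lambda<\eta_{j+1}$ and set $\theta=(\eta_{j+1}-\lambda)/(\lambda_n(\bA)-\lambda)$. Then
\[
\lambda_k(\widehat\bA)\le\theta^{-1}\|\Phi^+\|^2\big(\|\Phi\|\sqrt\lambda+\delta\big)^2.
\]
\end{theorem}
\noindent The bound of \cite[Theorem 5.2]{SHN} is the case $j=q$, with $\delta$ replaced by its upper bound $(\sum_e\|D_e\|^2)^{1/2}$. The case $j=0$ has no index shift.
\begin{proof}
Let $Z$ be the span of the first $k+j$ eigenvectors of $L_\bA$. Let $Z'\subset Z$ consist of the vectors orthogonal to the first $j$ eigenvectors of $\cE_\bA$ on $\ker\Phi$, so that $\dim Z'\ge k$. Take a unit vector $x\in Z'$, and let $u$ be its projection onto $\ker\Phi$.

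We claim that $1-\|u\|^2\ge\theta$. This is clear if $u=0$. Otherwise $j<q$, the unit vector $u/\|u\|$ has energy at least $\eta_{j+1}$, and its projection onto $Z$ has norm at least $\ip{x,u}/\|u\|=\|u\|$. Hence $\eta_{j+1}\le\lambda\|u\|^2+\lambda_n(\bA)(1-\|u\|^2)$, which is the claim.

It follows that $\|\Phi x\|^2\ge\theta\|\Phi^+\|^{-2}$. Moreover, the identity
\[
\widehat\bA_e\Phi_\sigma x_\sigma-\Phi_\tau x_\tau=\Phi_\tau(\bA_ex_\sigma-x_\tau)+D_ex_\sigma
\]
gives $\cE_{\widehat\bA}(\Phi x)^{1/2}\le\|\Phi\|\sqrt\lambda+\delta$. Now apply Theorem \ref{thm:cf} to $\Phi(Z')$.
\end{proof}

Return now to the quiver $Q$ of \S\ref{sec:setup}, with maximum degree $\Delta$. Let $S$ and $S'$ be arrangements in the same space $V$, with total dimensions $n\ge n'\ge1$. Let $L$ be the Laplacian of the representation of $Q$ with spaces $S_\sigma$ and maps $P_\tau|_{S_\sigma}$, and let $\mu$ be the uniform probability measure on its eigenvalues. Define $L'$ and $\mu'$ likewise. Set $c_\sigma=|\dim S_\sigma-\dim S'_\sigma|$ and $c=\sum_\sigma c_\sigma$.

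\begin{theorem}\label{thm:stability}
Suppose that for every $\sigma$ there are at most $k$ principal angles $\theta_{\sigma,j}$ between $S_\sigma$ and $S'_\sigma$, and that $\sum_j\theta_{\sigma,j}^2\le\epsilon^2$. Then the $1$-Wasserstein distance satisfies
\[
W_1(\mu,\mu')\le\frac{4\Delta c+12m\sqrt k\,\epsilon}{n}.
\]
\end{theorem}
\begin{proof}
Let $\rho_\sigma=\|P_\sigma-P'_\sigma\|_1$, where $\|\cdot\|_1$ is the trace norm. Expanding both projections in principal vectors gives $\rho_\sigma\le c_\sigma+2\sum_j\sin\theta_{\sigma,j}\le c_\sigma+2\sqrt k\,\epsilon$. Extend $L$ and $L'$ by zero to $V^{Q_0}$. Then $L=\sum_eR_e^*P_\tau R_e$, where $R_ex=P_\sigma x_\sigma-x_\tau$ and $\|R_e\|\le\sqrt2$. Changing one factor at a time,
\[
\|L-L'\|_1\le\sum_{e:\sigma\to\tau}\big(2\sqrt2\,\rho_\sigma+2\rho_\tau\big)\le3\sum_\sigma d_\sigma\rho_\sigma\le3\Delta c+12m\sqrt k\,\epsilon.
\]
Let $g$ be $1$-Lipschitz with $g(0)=0$, so that the added zero eigenvalues do not affect $\tr g(L)$ or $\tr g(L')$. By Theorem \ref{thm:lidskii},
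\[
\Big|\frac{\tr g(L)}n-\frac{\tr g(L')}{n'}\Big|\le\frac{\|L-L'\|_1}n+\frac{n-n'}n\cdot\frac{\tr L'}{n'}.
\]
Here $n-n'\le c$ and $\tr L'=\sum_e(\tr P'_\sigma P'_\tau+\dim S'_\tau)\le\Delta n'$. By Kantorovich duality, the supremum of the left side over $g$ is $W_1(\mu,\mu')$.
\end{proof}

When all the subspaces have dimension $k$, this bound is $12m\epsilon/(p\sqrt k)$, whereas \cite[Corollary 5.5]{SHN} gives approximately $8m\epsilon$ for small $\epsilon$. The new order is attained for $\epsilon\le\pi/4$. To see this, choose a cut of $Q$ containing at least $m/2$ edges, and write $\ell(\alpha)$ for the line at angle $\alpha$ in $\F^2$. On one side of the cut let $S_\sigma=S'_\sigma=\F^k\otimes\ell(0)$. On the other let $S_\sigma=\F^k\otimes\ell(\pi/4)$ and $S'_\sigma=\F^k\otimes\ell(\pi/4+\epsilon/\sqrt k)$. By the trace formula above, the means of $\mu$ and $\mu'$ differ by at least $\frac m{4p}\sin(2\epsilon/\sqrt k)\ge m\epsilon/(\pi p\sqrt k)$.

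\section{Classical Inequalities}\label{app:classical}

\begin{theorem}[Courant--Fischer, see \cite{Bhatia}, Chapter III]\label{thm:cf}
For a Hermitian operator $A$,
\[
\lambda_i(A)=\min_{\dim Z=i}\ \max_{0\ne z\in Z}\frac{\ip{z,Az}}{\|z\|^2}=\max_{\operatorname{codim}Z=i-1}\ \min_{0\ne z\in Z}\frac{\ip{z,Az}}{\|z\|^2}.
\]
\end{theorem}

\begin{theorem}[Lidskii, see \cite{Bhatia}, Chapter III]\label{thm:lidskii}
Hermitian operators $A$ and $B$ on the same space satisfy $\sum_i|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|_1$.
\end{theorem}

\begin{theorem}[Bernstein, see \cite{BE}, Chapter 5]\label{thm:bernstein}
A real trigonometric polynomial $\psi$ of degree at most $n$ satisfies $\sup|\psi'|\le n\sup|\psi|$.
\end{theorem}

\end{document}
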